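# The Turbine Problem Is Strongly NP-Hard: Easy and Hard Numbers of Blades for Perfect Balance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Turbine Problem asks for a placement of $n$ masses on the vertices of a regular $n$-gon whose center of gravity is as close to the center as possible. Burkard, Çela, Rote and Woeginger proved this special case of the Quadratic Assignment Problem NP-hard and conjectured that it is strongly NP-hard. We prove the conjecture. For every fixed $\varepsilon>0$, it is NP-complete to decide whether positive integer masses not exceeding $n^\varepsilon$ can be balanced perfectly.

We also determine how the difficulty of perfect balancing depends on the prime factorization of $n$. With polynomially bounded masses, the problem is polynomial for prime powers and quasi-polynomial for products of two primes. For $n=2^aq$ with $q$ prime, it can be solved in randomized time $n^{O(2^a)}$. For every other $n$ it encodes satisfiability of formulas of length $n^{\Omega(1)}$, and the masses in this encoding are polynomially bounded if $n$ has a bounded number of distinct prime factors. For example, as $q$ ranges over the primes, $8q$ blades can be handled in randomized polynomial time, whereas $6q$ blades and $9q$ blades give strongly NP-complete problems.

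## 1 Introduction

For real $n\times n$ matrices $A=(a_{ij})$ and $B=(b_{ij})$, the *Quadratic Assignment Problem* (QAP) is to minimize $\sum_{i,j}a_{\sigma(i)\sigma(j)}b_{ij}$ over all permutations $\sigma$. This paper concerns the case

$$\sum_{i=1}^n\sum_{j=1}^n m_{\sigma(i)}m_{\sigma(j)}\cos\frac{2\pi(i-j)}{n}=\Big|\sum_{j=1}^n m_{\sigma(j)}\,\omega^j\Big|^2, \tag{1}$$

where $m_1,\dots,m_n$ are positive integers and $\omega=\exp(2\pi\mathrm i/n)$.

**The Turbine Problem.** Minimizing (1) models the mounting of $n$ blades with masses $m_i$ at equal spacings around a rotor. The problem goes back to Mosevich [16], and its formulation as a QAP to Laporte and Mercure [12]. Heuristics with worst-case guarantees were given by Amiouny, Bartholdi and Vande Vate [1].

Burkard, Çela, Rote and Woeginger [5] treated (1) as a QAP with a monotone Anti-Monge matrix and a Toeplitz matrix. They showed that, for sorted masses, one fixed permutation always maximizes (1), and that minimization is NP-hard. Their reduction starts from a partition problem and needs exponentially large masses. In Section 8 of [5] they conjectured that the problem is strongly NP-hard. We know of no later progress on this conjecture. Another NP-hard QAP with a product matrix, the Wiener maximum QAP, has since turned out to have a pseudo-polynomial algorithm [7].

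**Perfect balance.** We prove the conjecture by studying the question of whether (1) can be made zero. This is a question about vanishing sums of roots of unity. The structure of such sums is classical, see de Bruijn [3] and Lam and Leung [11]. The case of two distinct masses is the balanced centrifuge problem, which was solved by Sivek [20].

The reduction of [5] does not decide the complexity of this question. It rounds irrational masses and then compares (1) with a positive threshold. We keep one of its ideas, a counterweight that forces the other masses into sorted positions. We sort, however, by the average of the algebraic conjugates of a vertex instead of by its cosine. This makes the counterweight a small integer.

**Easy and hard numbers of blades.** The results are stated in Section 2, and the conjecture is proved in Section 3. Sections 4 and 5 contain the hard and the easy half of a classification by the prime factorization of $n$. Section 6 shows, under standard complexity assumptions, that the hardness result does not extend to masses of size $n^{o(1)}$, to inverse polynomial additive errors, or to the one-dimensional variant proposed in [5].

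## 2 The Main Results

Let $U_d$ denote the group of $d$-th roots of unity. The vertices of the turbine are the elements of $U_n$, where $n\ge2$. Throughout, $p_1<\dots<p_k$ are the distinct prime factors of $n$, and

$$r=p_1\cdots p_k,\qquad h=n/r,\qquad p=p_1,\qquad q=p_2\ \ (\text{if }k\ge2).$$

The largest mass is $M$. The functions of Euler and Möbius are $\varphi$ and $\mu$.

**Definition 2.1** A function $w\colon U_n\to\mathbb Z$ has *unbalance* $|\sum_z w(z)z|$. It is *balanced* if its unbalance is zero. A *placement* of $n$ blades is a bijection from the blades to $U_n$. Its unbalance is that of the function giving the mass at each vertex. ∎

> **Problem:** PERFECT BALANCE
>
> **Instance:** $n$ blades with positive integer masses.
>
> **Question:** Do the blades have a balanced placement?

To speak of NP-hardness for a restricted set of blade numbers, we must be able to find members of the set.

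**Definition 2.2** A set $\mathcal N$ of positive integers is *accessible* if, given $t$, some $n\in\mathcal N$ with $n\ge t$ can be written down in unary in time polynomial in $t$. ∎

Let $\mathcal D$ be the set of all $n$ with $k\ge3$ and $r\ge\sqrt n$. It contains the accessible set of numbers $6\ell$ with $\ell\ge5$ prime. It also has density one: a number outside $\mathcal D$ has at most two distinct prime factors or a square divisor larger than $\sqrt n$, and both kinds of numbers have density zero.

**Theorem 2.3** *Let $\varepsilon>0$ and let $\mathcal N\subseteq\mathcal D$ be accessible. Then* PERFECT BALANCE *is NP-complete for instances with $n\in\mathcal N$ and $M\le n^\varepsilon$. In particular, the Turbine Problem is strongly NP-hard, and no pseudo-polynomial algorithm approximates it within any finite factor unless* P = NP.

The following quantity describes the dependence on $n$ in general.

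**Definition 2.4** The *capacity* of $n$ is

$$\kappa(n)=\begin{cases}1&\text{if $n$ is a prime power or a product of two primes,}\\ 2^a&\text{if $n=2^aq$ with $a\ge2$ and $q$ an odd prime,}\\ n&\text{otherwise.}\end{cases}$$ ∎

**Theorem 2.5** (a) PERFECT BALANCE *can be decided by a randomized algorithm with one-sided error in time*
$$\exp\big(O(\kappa(n)\log n+\log^4(nM))\big).$$
*For $\kappa(n)=1$ the algorithm is deterministic.*

(b) *There are an absolute constant $\gamma>0$ and a polynomial-time algorithm with the following property. Given $n$ in unary with $\kappa(n)>1$, and a Boolean formula of length at most $\kappa(n)^\gamma$, it outputs $n$ positive integer masses that can be balanced if and only if the formula is satisfiable. The masses are at most $n^{O(4^k)}$.*

The two parts immediately give the following dichotomy.

**Corollary 2.6** *Let $\mathcal N$ be accessible, and restrict* PERFECT BALANCE *to $n\in\mathcal N$.*

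(a) *If $\kappa(n)\ge n^\delta$ on $\mathcal N$ for some $\delta>0$, the problem is NP-complete. If in addition $k$ is bounded on $\mathcal N$, it is strongly NP-complete.*

(b) *If $\kappa(n)=n^{o(1)}$ on $\mathcal N$, the problem is not strongly NP-hard, unless every problem in* NP *can be solved in randomized time $2^{t^{o(1)}}$ on inputs of length $t$.* ∎

**Example 2.1** Let $\ell$ range over the primes greater than $3$. The families $3\ell$, $4\ell$, $8\ell$ and $\ell^2$ fall under part (b). The families $6\ell$, $9\ell$ and $2\ell^2$ are strongly NP-complete, and so is the family $3\cdot2^a$, $a\ge2$. ∎

The algorithms of Theorem 2.5 decide whether the minimum of (1) is zero. They do not compute a positive minimum.

## 3 Proof of Strong NP-Hardness

This section proves Theorem 2.3. We first express balance by linear equations with small coefficients. We then construct masses that can be balanced in only one way, and superimpose a numerical matching problem on them.

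### 3.1 Reduction to cuboid sums

Choose $\alpha_i\in U_{p_i}\setminus\{1\}$ for $1\le i\le k$, and write $\alpha_I=\prod_{i\in I}\alpha_i$. The corresponding *cuboid sum* of $w$ at $z\in U_n$ is

$$\Delta w(z)=\sum_{I\subseteq\{1,\dots,k\}}(-1)^{|I|}\,w(z\alpha_I). \tag{2}$$

The next lemma is known, see Steinberger [21] or Łaba and Londner [10]. We include the short proof.

**Lemma 3.1** *For every choice of the $\alpha_i$, a function $w\colon U_n\to\mathbb Z$ is balanced if and only if $\Delta w(z)=0$ for all $z$.*

**Proof.** Put $\widehat w(j)=\sum_z w(z)z^j$. Then
$$\widehat{\Delta w}(j)=\widehat w(j)\prod_{i=1}^k(1-\alpha_i^{-j}).$$
The product is nonzero exactly when $j$ is coprime to $n$. Hence $\Delta w=0$ if and only if $\widehat w(j)=0$ for all such $j$. These numbers $\widehat w(j)$ are the algebraic conjugates of $\widehat w(1)$, so they all vanish if and only if $\widehat w(1)$ does. ∎

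In particular, balance can be tested in polynomial time, and PERFECT BALANCE belongs to NP.

It is convenient to allow masses in $\mathbb Z^d$. A placement is then called balanced if it is balanced in each coordinate.

**Observation 3.2** *Masses in $\mathbb Z^d$ with entries of absolute value at most $R$, where $R\geq1$, can be replaced by positive integer masses not exceeding $2(2^kR+1)^d$, without changing the set of balanced placements.*

**Proof.** Let $L=2^kR+1$, and replace $(x_0,\dots,x_{d-1})$ by $L^d+\sum_i x_iL^i$. A cuboid sum of the new masses equals $\sum_i y_iL^i$, where $y_i$ is the cuboid sum in coordinate $i$. Since $|y_i|<L$, it is zero only if all $y_i$ are zero. ∎

### 3.2 Rigid frames

For $z\in U_n$ of order $d$, let
$$T(z)=\mu(d)/\varphi(d).$$
This is the average of the primitive $d$-th roots of unity, that is, of the conjugates of $z$. Averaging the conjugates of the equation $\sum_z w(z)z=0$ shows that

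$$\sum_z w(z)T(z)=0\qquad\text{for every balanced }w. \tag{3}$$

**Definition 3.3** Let $\psi\colon\mathbb R\to\mathbb Z$ be bounded and non-increasing. The *frame* generated by $\psi$ is the function $F$ on $U_n$ given by
$$F(z)=\psi(T(z))\quad\text{for }z\ne1,\qquad F(1)=-\sum_{z\ne1}F(z)T(z).$$ ∎

**Lemma 3.4 (The frame lemma)** (a) *A frame is integer valued and balanced, and $|F|\le2^k\max|\psi|$.*

(b) *Let $G$ be a balanced function that takes the same values as $F$, with the same multiplicities. If $G(y)=F(1)$, then $G(yz)=F(z)$ for all $z\in U_n$.*

**Proof.** (a) The function $F$ is constant on the elements of each order. Therefore
$$\sum_{z\ne1}F(z)z=\sum_{z\ne1}F(z)T(z)=\sum_{d\mid r,\ d>1}\mu(d)\,\psi\big(\mu(d)/\varphi(d)\big).$$
All three assertions follow.

(b) After a rotation we may assume $y=1$. By (3),
$$\sum_{z\ne1}\big(G(z)-F(z)\big)T(z)=0. \tag{4}$$
For an integer $t$, let $F_t=\{z\ne1: F(z)\ge t\}$, and define $G_t$ likewise. These two sets have the same size. Since $\psi$ is non-increasing, $T$ is strictly smaller at every element of $F_t$ than at every $z\neq1$ outside $F_t$. Thus
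$$\sum_{z\in G_t}T(z)-\sum_{z\in F_t}T(z)\ge0,$$
with equality only if $G_t=F_t$. The sum of these differences over all $t$ is the left side of (4). Hence $G_t=F_t$ for all $t$. ∎

We need to know which vertices $T$ can tell apart. For $e\mid r$, let $X_e$ be the set of elements of order $r/e$. These sets partition $U_r$. Outside $U_r$ we have $T=0$, and on $X_e$ the value of $T$ is

$$\tau_e=\frac{\mu(r)}{\varphi(r)}\,\mu(e)\varphi(e).$$

**Observation 3.5** *Let $k\ge2$.*

(a) *For $e\in\{p,q,pq\}$, the value $\tau_e$ is taken only on $X_e$.*

(b) *The closed interval $J$ with endpoints $\tau_1$ and $\tau_p$ contains $0$, and it contains no other $\tau_e$.*

(c) *The minimum of $T$ is $-1/(p-1)$. It is taken exactly on $U_p\setminus\{1\}$, and it lies outside $J$.*

**Proof.** For $e=1,p,q,pq$, the product $\mu(e)\varphi(e)$ has the four distinct values
$$1,\qquad -(p-1),\qquad -(q-1),\qquad (p-1)(q-1).$$
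Any other $e$ has a prime factor larger than $q$. Then $\varphi(e)>q-1$ if $\mu(e)=-1$, and $\varphi(e)>(p-1)(q-1)$ if $\mu(e)=1$. This gives (a) and (b).

Every divisor $d\notin\{1,p\}$ of $r$ has $\varphi(d)>p-1$. Moreover, $U_p\setminus\{1\}=X_{r/p}$ and $r/p\notin\{1,p\}$. This gives (c). ∎

### 3.3 The reduction

The following problem was proved NP-complete by Yu, Hoogeveen and Lenstra [22], in the form of a restricted numerical three-dimensional matching problem.

> **Problem:** PERMUTATION SUM
>
> **Instance:** Integers $s_1,\dots,s_N$ between $2$ and $2N$.
>
> **Question:** Are there permutations $\lambda,\rho$ of $\{1,\dots,N\}$ with $\lambda(i)+\rho(i)=s_i$ for all $i$?

**Lemma 3.6** *Let $k\ge3$ and $N\le r^{1/6}$. An instance of* PERMUTATION SUM *of size $N$ can be transformed, in time polynomial in $n$, into an equivalent instance of* PERFECT BALANCE *with $n$ blades and $M=O(16^kN^2)$.*

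**Proof.** The number $r/(pq)$ is odd and larger than both $p$ and $q$. Hence
$$|X_{pq}|=\varphi\big(r/(pq)\big)\ge\sqrt{r/(pq)}\ge r^{1/6}\ge N.$$
Every element of $X_q$ has a unique representation $\alpha u$ with $\alpha\in U_p\setminus\{1\}$ and $u\in X_{pq}$. Every element of $X_p$ has a unique representation $\beta u$ with $\beta\in U_q\setminus\{1\}$ and $u\in X_{pq}$.

Let $F$ be the frame generated by
$$\psi(\tau)=-\operatorname{sgn}(\tau-\tau_p)-\operatorname{sgn}(\tau-\tau_q)-\operatorname{sgn}(\tau-\tau_{pq}).$$
For $e\in\{p,q,pq\}$, the function $\psi$ takes the value $\psi(\tau_e)$ only at $\tau_e$.

For each $z\in U_n$ we create one blade with a mass in $\mathbb Z^2$. Its first coordinate is $F(z)$. The second coordinates are as follows.

- The blades created for $X_{pq}$ receive $s_1,\dots,s_N$ and otherwise zeros.
- The blades created for $X_q$ receive $p-1$ copies of each of $1,\dots,N$ and otherwise zeros.
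- The blades created for $X_p$ receive $q-1$ copies of each of $1,\dots,N$ and otherwise zeros.
- All other blades receive zero.

Observation 3.2 converts these vectors into masses of the stated size.

Suppose that $\lambda,\rho$ solve the given instance. Choose distinct $u_1,\dots,u_N\in X_{pq}$ and put
$$v=\sum_{i=1}^N\big(\lambda(i)\,\mathbf 1_{u_iU_p}+\rho(i)\,\mathbf 1_{u_iU_q}\big).$$
This is a combination of indicator functions of regular polygons, so it is balanced. The pairs $(F(z),v(z))$ are exactly the masses of our blades. Thus a balanced placement exists.

Conversely, consider a balanced placement. Rotate it so that the blade created for $1$ is at vertex $1$. By Lemma 3.4, the first coordinates form the function $F$. By Observation 3.5(a) and the choice of $\psi$, the blades created for $X_e$ occupy $X_e$ for each $e\in\{p,q,pq\}$. Hence the function $v$ of second coordinates vanishes outside these three sets.

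Let $u\in X_{pq}$, and write $u=\alpha_3\cdots\alpha_k$ with $\alpha_i\in U_{p_i}\setminus\{1\}$. Take any $\alpha_1=\alpha\in U_p\setminus\{1\}$ and $\alpha_2=\beta\in U_q\setminus\{1\}$. In the cuboid sum $\Delta v(1)$, only the vertices $u$, $\alpha u$ and $\beta u$ lie in the three sets. Therefore
$$v(u)=v(\alpha u)+v(\beta u).$$
It follows that $v(\alpha u)$ has a value $a(u)$ independent of $\alpha$, and $v(\beta u)$ has a value $b(u)$ independent of $\beta$.

By the prescribed multiplicities, each of $a$ and $b$ takes every value $1,\dots,N$ exactly once and is zero elsewhere. Their sum is nonzero at exactly $N$ elements $u$, where it takes the values $s_1,\dots,s_N$. So $a$ and $b$ have the same support, and they define the required permutations. ∎

**Example 3.1** For $n=30$, the frame used above is the following.

| order of $z$ | 1 | 2 | 3 | 5 | 30 | 15 | 10 | 6 |
|---|---|---|---|---|---|---|---|---|
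| $T(z)$ | $1$ | $-1$ | $-1/2$ | $-1/4$ | $-1/8$ | $1/8$ | $1/4$ | $1/2$ |
| $F(z)$ | $14$ | $3$ | $3$ | $2$ | $1$ | $0$ | $-2$ | $-3$ |

The numbers $s_i$ are confined to the vertices of order $5$. Their two summands are confined to the vertices of orders $10$ and $15$. ∎

**Proof of Theorem 2.3.** We have $k=O(\log n/\log\log n)$, so $16^k=n^{o(1)}$. Given an instance of PERMUTATION SUM, compute $n\in\mathcal N$ with $n\ge\max\{N^{12},N^{3/\varepsilon},n_0\}$, where $n_0$ is a sufficiently large constant depending on $\varepsilon$. Then $N\le r^{1/6}$, and the masses of Lemma 3.6 are at most $n^\varepsilon$.

An algorithm with a finite approximation factor must return a balanced placement whenever one exists. This proves the last assertion. ∎

## 4 The Remaining Hard Numbers of Blades

Lemma 3.6 needs three prime factors and a large value of $r$. To prove Theorem 2.5(b) in the other cases, we put one frame into each of the $h$ cosets of $U_r$.

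### 4.1 Partitions into patterns

The following problem serves as an intermediate step.

> **Problem:** $(p,h,c)$-PATTERN PARTITION
>
> **Instance:** Multisets $P_1,\dots,P_h$ of $p$ integers each, no two of which are translates of one another, and a multiset $Y$ of $phc$ integers.
>
> **Question:** Can $Y$ be partitioned into translates of the $P_j$, with each $P_j$ used exactly $c$ times?

**Lemma 4.1** *Let $k\ge2$ and $c=\varphi(r/p)$. An instance of $(p,h,c)$*-PATTERN PARTITION *with numbers of absolute value $n^{O(1)}$ can be transformed in polynomial time into an equivalent instance of* PERFECT BALANCE *with $n$ blades and $M\le n^{O(4^k)}$.*

**Proof.** The set $W=X_1\cup X_p$ is the disjoint union of the $c$ regular $p$-gons $uU_p$, $u\in X_p$. Let $S=U_r\setminus W$. In the decomposition $U_r=U_{p_1}\times\dots\times U_{p_k}$, the set $S$ consists of the elements whose $i$-th component is $1$ for some $i\ge2$. In particular $U_p\subseteq S$.

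Define $\psi$ to be $2$ for $\tau\le-1/(p-1)$, to be $1$ at the other points to the left of $J$, to be $0$ on $J$, and to be $-1$ to the right of $J$. Let $F$ be its frame. By Observation 3.5, for $z\ne1$,

$$F(z)\ne0\iff z\in S,\qquad\qquad F(z)=2\iff z\in U_p. \tag{5}$$

Let $f_j\colon U_p\to\mathbb Z$ list the elements of $P_j$, and put $f_j=0$ on $S\setminus U_p$. For $1\le j\le h$ and $z\in S$, create a blade $(j,z)$ with mass
$$\big(F(z),\ jF(z),\ \dots,\ j^{2^k-1}F(z);\ (-1)^kf_j(z)\big).$$
For each element $x$ of $Y$, create a *free* blade with mass $(0,\dots,0;x)$. There are $h(r-pc)+phc=n$ blades. Observation 3.2 gives the bound on $M$.

Suppose that the required partition exists. Index its translates of $P_j$ by the elements $u\in X_p$, and write them as $P_j+t_{j,u}$. Choose representatives $y_1,\dots,y_h$ of the cosets of $U_r$. Put blade $(j,z)$ at $y_jz$. For $\alpha\in U_p$, put the free blade with value $f_j(\alpha)+t_{j,u}$ at $y_j\alpha u$.

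The first $2^k$ coordinates are balanced because $F$ is. In the last coordinate, the coset $y_jU_r$ contributes
$$y_j\Big((-1)^k+\sum_{u\in X_p}u\Big)\sum_{\alpha\in U_p}f_j(\alpha)\alpha .$$
This is zero, since $\sum_{u\in X_p}u=\mu(r/p)=(-1)^{k-1}$.

Conversely, consider a balanced placement. Let $v$ be the function of last coordinates, and let $y_j$ be the position of blade $(j,1)$.

**Claim 1** *The blades $(j,z)$ occupy $y_jS$, and those with $z\in U_p$ occupy $y_jU_p$.*

Let $G_j$ have the value $F(z)$ at the position of blade $(j,z)$, and let it be zero elsewhere. Fix a cuboid sum (2), and let $\delta_j$ be its value for $G_j$. The sum involves $2^k$ vertices, so at most $2^k$ of the $\delta_j$ are nonzero. Balance gives
$$\sum_{j=1}^h j^i\delta_j=0\qquad\text{for }0\le i<2^k.$$
Since Vandermonde matrices are nonsingular, all $\delta_j$ vanish. Thus each $G_j$ is balanced. It has the same values and multiplicities as $F$, so Lemma 3.4 gives $G_j(y_jz)=F(z)$. The claim follows from (5).

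**Claim 2** *The elements $y_1,\dots,y_h$ lie in different cosets of $U_r$.*

Suppose that $y_{j'}=y_jx$ with $j'\ne j$ and $x\in U_r$. If $k\ge3$, choose an element of $U_r$ whose second component is $1$ and whose third component is that of $x$. It lies in $S\cap xS$. Then $y_jS$ and $y_{j'}S$ intersect, which contradicts Claim 1.

If $k=2$, then $y_{j'}U_p=y_j\beta U_p$ for some $\beta\in U_q\setminus\{1\}$. By Lemma 3.1, the difference $v(y_j\alpha\beta)-v(y_j\alpha)$ is the same for all $\alpha\in U_p$. So $P_{j'}$ is a translate of $P_j$, which is excluded. This proves Claim 2.

The free blades therefore fill the sets $y_jW$, and $v$ vanishes on $y_j(S\setminus U_p)$. Write $u\in X_p$ as $\alpha_2\cdots\alpha_k$ and take $\alpha_1=\alpha\in U_p\setminus\{1\}$. All vertices of the cuboid sum $\Delta v(y_j)$ other than $y_j$, $y_j\alpha$, $y_ju$ and $y_j\alpha u$ lie in $y_j(S\setminus U_p)$. Hence
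$$v(y_j\alpha u)-v(y_ju)=(-1)^k\big(v(y_j\alpha)-v(y_j)\big).$$
The values of $(-1)^kv$ on $y_jU_p$ form $P_j$. So each of the $c$ polygons $y_juU_p$ carries a translate of $P_j$, and these translates partition $Y$. ∎

In the next two reductions we pad $Y$ with *isolated* blocks. A block is isolated if its distance from the rest of $Y$ exceeds the diameter of every pattern. Each block must then be partitioned on its own. In particular, an isolated translate of $P_j$ consumes exactly one of the $c$ uses of $P_j$. In both reductions, the running time and all numbers are bounded by a fixed polynomial in $phc$.

### 4.2 Many patterns

**Lemma 4.2** *For $p\ge2$, $c\ge1$ and $h\ge N$, an instance of* PERMUTATION SUM *of size $N$ reduces to $(p,h,c)$*-PATTERN PARTITION.

**Proof.** Let $P_j$ consist of $p-1$ zeros and the number $2N+j$. The *core* of $Y$ consists of $p-1$ copies of each of the low numbers $1,\dots,N$, together with the high numbers $2N+s_1,\dots,2N+s_N$. Add $c-1$ isolated translates of $P_j$ for each $j\le N$, and $c$ isolated translates for each $j>N$.

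The answer is "Yes" if and only if the core can be partitioned into one translate of each of $P_1,\dots,P_N$. Two low numbers differ by less than $2N$, and so do two high numbers. A translate of $P_j$ in the core therefore consists of all $p-1$ copies of some low number $a$ and one high number $2N+s_i$, where $a+j=s_i$. Such partitions correspond to solutions of PERMUTATION SUM. ∎

### 4.3 Few patterns

For $n=9\ell$ with $\ell\geq5$ prime, only three patterns are available. Here we use a problem proved NP-complete by Beauquier, Nivat, Rémila and Robson [2]. A *$d$-bar* is a set of $d$ consecutive cells in a row or column of $\mathbb Z^2$.

> **Problem:** BAR TILING
>
> **Instance:** A set $\Phi\subset\mathbb Z^2$ of $N$ cells.
>
> **Question:** Can $\Phi$ be partitioned into $3$-bars?

**Lemma 4.3** *For $p\ge3$, $h\ge2$ and $c\ge2p^2N$, an instance of* BAR TILING *with $N$ cells reduces to $(p,h,c)$*-PATTERN PARTITION.

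**Proof.** By shortening runs of empty rows and columns, we may assume $\Phi\subseteq[0,2N]^2$.

We first pass from $3$-bars to $p$-bars. Define $\theta\colon\mathbb Z\to\mathbb Z$ by $\theta(pa+b)=3a+\min\{b,2\}$ for $0\le b<p$, and let
$$\Phi'=\{(x,y):(\theta(x),\theta(y))\in\Phi\}.$$
Then $|\Phi'|\le p^2N$. The preimage of a $3$-bar is a rectangle with a side of length $p$. So a tiling of $\Phi$ gives a tiling of $\Phi'$ by $p$-bars.

For the converse, let $Z$ be the set of integers congruent to $0$, $1$ or $2$ modulo $p$. The map $\theta$ is an increasing bijection from $Z$ to $\mathbb Z$. A $p$-bar either misses $Z^2$ or meets it in three cells whose image is a $3$-bar. So a tiling of $\Phi'$ by $p$-bars gives a tiling of $\Phi$.

Next we fix the number of bars in each direction. Put $t=|\Phi'|/p$. Let $\eta_0\in\{0,\dots,p-1\}$ be the residue modulo $p$ of the number of cells $(x,y)\in\Phi'$ with $p\mid x$. A horizontal bar covers one such cell, and a vertical bar covers $0$ or $p$ of them. Hence the number $\eta$ of horizontal bars in any tiling satisfies
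$$\eta\equiv\eta_0\pmod p,\qquad \eta_0\le\eta\le t.$$

Let $K=p(2N+1)+1$, so that $\Phi'\subseteq[0,K-2]^2$. Take
$$P_1=\{0,1,\dots,p-1\},\qquad P_2=\{0,K,\dots,(p-1)K\}.$$
For $j\ge3$, let $P_j$ consist of $p-1$ zeros and the number $j$. If $t$ is not an integer or $\eta_0>t$, there is no tiling, and we let $Y$ consist of $phc$ isolated points.

Otherwise the core of $Y$ is the image of $\Phi'$ under $(x,y)\mapsto x+Ky$. Since column $K-1$ is empty, the translates of $P_1$ and $P_2$ in the core are precisely the images of the horizontal and vertical bars in $\Phi'$. No other pattern fits into the core, which has no repeated element. Add the following isolated blocks:

- $t$ copies of the square $P_1+P_2$,
- $c-(\eta_0+pt)$ translates of $P_1$ and $c-(t-\eta_0)$ translates of $P_2$,
- $c$ translates of each $P_j$ with $j\ge3$.

These counts are nonnegative because $c\ge2p^2N$, and they give $|Y|=phc$.

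Any partition of $Y$ into patterns contains a tiling of $\Phi'$. Conversely, take a tiling of $\Phi'$ with $\eta$ horizontal bars. Cut $(\eta-\eta_0)/p$ of the squares into vertical bars and the others into horizontal bars. The core and the squares then use $\eta_0+pt$ horizontal and $t-\eta_0$ vertical bars. In total every pattern is used $c$ times. ∎

**Proof of Theorem 2.5(b).** Both source problems are NP-complete. For a sufficiently small $\gamma$, the formula can therefore be converted into an instance of either one with $N\le\kappa(n)^{1/7}$. Since $\kappa(n)>1$, we have $k\ge2$.

If $h\ge\kappa(n)^{1/7}$, apply Lemmas 4.2 and 4.1. This covers $n=2^aq$ with $a\ge2$, where $h=\kappa(n)/2$. We may thus assume that $\kappa(n)=n$ and $h<n^{1/7}$.

*Case 1: $k\ge3$.* Here $r>n^{6/7}$, so $N\le r^{1/6}$ and Lemma 3.6 applies.

*Case 2: $k=2$.* Write $n=p^aq^b$. If $b\ge2$, then $h\ge q$ and $n=hpq<h^3$, a contradiction. So $b=1$, and $\kappa(n)=n$ forces $a\ge2$ and $p\ge3$. Consequently $3\le p\le h<n^{1/7}$ and $q>n^{5/7}$. We obtain
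$$c=\varphi(r/p)=q-1>\tfrac12n^{5/7}>2n^{3/7}>2p^2N.$$
Lemmas 4.3 and 4.1 complete the proof. ∎

## 5 The Easy Numbers of Blades

This section proves Theorem 2.5(a). If $\kappa(n)=n$, we try all placements. In the other cases $k\le2$, and Lemma 3.1 takes the following form. A *sum matrix* is a matrix with entries $a_i+b_j$.

**Observation 5.1** (a) *For $k=1$, a function is balanced if and only if it is constant on each coset of $U_p$.*

(b) *For $k=2$, a function $w$ is balanced if and only if, for each coset $yU_{pq}$, the $p\times q$ matrix $\big(w(y\alpha\beta)\big)_{\alpha\in U_p,\,\beta\in U_q}$ is a sum matrix.* ∎

For a prime power it thus suffices to check that the multiplicity of each mass is divisible by $p$.

### 5.1 A power of two times a prime

We use the randomized algorithm for exact matching.

**Proposition 5.2** (Mulmuley, Vazirani and Vazirani [17]; see also [6]) *Let a graph with integer edge weights and a target value be given, all in unary. If a perfect matching of exactly the target weight exists, one can be found in polynomial time with probability at least $1/2$.* ∎

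**Lemma 5.3** *For $n=2^aq$ with $a\geq 1$ and $q$ an odd prime,* PERFECT BALANCE *can be decided with one-sided error in time $n^{O(2^a)}(\log 2M)^{O(1)}$.*

**Proof.** A $2\times q$ sum matrix consists of $q$ pairs with a common difference. By Observation 5.1(b), we must split the blades into $h=2^{a-1}$ groups of $q$ such pairs.

Try all of the at most $n^{2h}$ choices for the absolute differences of the groups. Suppose that the distinct chosen differences are $d_0,\dots,d_{s-1}$, and that $d_i$ is chosen $h_i$ times. Join two blades by an edge of weight $n^i$ if their masses differ by $d_i$. We need a perfect matching with exactly $qh_i$ edges of weight $n^i$ for each $i$. A perfect matching has fewer than $n$ edges, so this is equivalent to total weight $\sum_i qh_in^i$. Apply Proposition 5.2. ∎

### 5.2 A product of two primes

Let $n=pq$. Subtract the smallest mass from all masses, and put $P(x)=\sum_i x^{m_i}$. By Observation 5.1(b), a balanced placement exists if and only if $P=QQ'$ for polynomials with nonnegative integer coefficients such that $Q(1)=p$ and $Q'(1)=q$.

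A heuristic for decompositions of this kind was given by Margara [15]. Factoring $P$ over $\mathbb Z$ is not enough, since there may be very many ways to group its cyclotomic factors. The next lemma overcomes this and completes the proof of Theorem 2.5(a). We write $\|P\|_1$ for the sum of the absolute values of the coefficients.

**Lemma 5.4** *Let $P\in\mathbb Z[x]$ satisfy $P(0)\ne0$, $\deg P\le M$ and $\|P\|_1\le n$. All divisors $Q$ of $P$ in $\mathbb Z[x]$ with $\|Q\|_1\le n$ can be listed in time $\exp(O(\log^4(nM)))$.*

The use of the Mahler measure in Step 1 below is familiar from the turnpike problem [13]. The sampling argument in Step 3 is Maurey's empirical method [18].

**Proof.** For a nonzero polynomial $Q$ and $j\ge0$, define
$$g_j(Q)=\int_0^1\ln\big|Q(\exp(2\pi\mathrm it))\big|\,\cos(2\pi jt)\,dt.$$
These quantities are additive under multiplication of polynomials. The number $g_0(Q)$ is the logarithmic Mahler measure. For integer polynomials it satisfies $0\le g_0(Q)\le\ln\|Q\|_1$.

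*Step 1: The non-cyclotomic factors.* Factor $P$ in polynomial time [14]. By Dobrowolski's theorem [8], each non-cyclotomic irreducible factor has $g_0=\Omega(1/\log^3(3M))$. This also holds for constant prime factors. Counted with multiplicity, there are therefore $O(\log n\,\log^3(3M))$ such factors.

Write a divisor as $Q=DC$, where $C$ is a product of cyclotomic polynomials and $D$ is, up to sign, a product of the other factors. We try all possibilities for $D$.

*Step 2: Recovering $C$ from rough data.* For a root $\xi$, put $\xi^*=\xi$ if $|\xi|\le1$, and $\xi^*=1/\bar\xi$ otherwise. The power series of the logarithm gives, for any nonzero polynomial $E$ and $j\ge1$,
$$g_j(E)=-\frac1{2j}\sum_{\xi}\operatorname{Re}\,(\xi^*)^j, \tag{6}$$
where the roots of $E$ are counted with multiplicity. By approximating the roots of $D$ [19], we compute $g_1(D),\dots,g_M(D)$ within $1/16$ in polynomial time.

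Write $C=x^d+c_1x^{d-1}+\dots+c_d$, and put $c_j=0$ for $j>d$. Let $\nu_j$ be the sum of the $j$-th powers of the roots of $C$. By (6), $g_j(C)=-\nu_j/(2j)$. Newton's identities become
$$c_j=2g_j(C)-\frac{c_1\nu_{j-1}+\dots+c_{j-1}\nu_1}{j}.$$
The numbers $c_1,\dots,c_{j-1}$ determine $\nu_1,\dots,\nu_{j-1}$ exactly, and $c_j$ is an integer. So if each $g_j(C)$ with $1\le j\le M$ is known with error less than $1/4$, successive rounding yields all $c_j$. Since $c_d\ne0$ when $d>0$, this determines $C$.

As $g_j(C)=g_j(Q)-g_j(D)$, it suffices to know $g_1(Q),\dots,g_M(Q)$ within $1/8$.

*Step 3: A short list of candidates for the data.* Let $\Lambda=\lceil\ln n\rceil$. If $\|Q\|_1\le n$, then
$$1+\frac{g_0(Q)-\ln|Q(\exp(2\pi\mathrm it))|}{\Lambda}$$
is nonnegative and has integral $1$ over $[0,1]$. Under this probability density, $-\Lambda\cos(2\pi jt)$ has expectation $g_j(Q)$ for every $j\ge1$.

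Draw $K=\lceil512\Lambda^2\ln(3M)\rceil$ independent points $t_1,\dots,t_K$ from this density. By Hoeffding's inequality [9], the average
$$-\frac\Lambda K\sum_{i=1}^K\cos(2\pi jt_i) \tag{7}$$
differs from $g_j(Q)$ by more than $1/16$ with probability at most $2\exp(-K/(512\Lambda^2))\le2/(3M)$. Hence some choice of points has error at most $1/16$ for all $1\le j\le M$. Rounding each $t_i$ to the nearest multiple of $1/(64\Lambda M)$ changes (7) by at most $\pi/64<1/16$.

The algorithm tries all
$$(64\Lambda M+1)^K=\exp\big(O(\log^4(nM))\big)$$
tuples of such multiples, together with every $D$. For each choice it runs Step 2, stopping if some $|c_j|$ exceeds $2^M$, which is impossible for the true $C$. It keeps the resulting polynomial $DC$ if this divides $P$ and has norm at most $n$. Every required divisor is found in this way. ∎

## 6 Limits of the Hardness Result

Two known theorems show how little Theorem 2.3 can be strengthened.

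### 6.1 Smaller masses

**Proposition 6.1** *Let $f(n)=n^{o(1)}$. Unless* coNP $\subseteq$ NP/poly*,* PERFECT BALANCE *with $M\le f(n)$ is not NP-hard under polynomial-time many-one reductions.*

**Proof.** A reduction may be assumed to list the masses in sorted order. A sorted instance is determined by its multiplicities, so there are only $2^{t^{o(1)}}$ sorted instances with at most $t$ blades. Buhrman and Hitchcock [4] proved that a language with $2^{t^{o(1)}}$ words of length at most $t$ is not NP-hard unless coNP $\subseteq$ NP/poly. ∎

### 6.2 Additive errors and the one-dimensional variant

**Proposition 6.2** *For $0<\delta\le1$, a placement whose unbalance exceeds the minimum by at most $\delta$ can be found in randomized time polynomial in $n$, $M$ and $1/\delta$. Unless* NP = RP*, this is impossible in randomized time polynomial in $n$, $M$ and $\log(1/\delta)$.*

**Proof.** Let $L=\lceil2nM/\delta\rceil$, and round both coordinates of each vertex to the nearest multiple of $1/L$. This changes the sum $\sum_z w(z)z$ of any placement by at most $\delta/2$.

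The rounded sum is $(x+\mathrm iy)/L$ with integers $|x|,|y|\le nML$. It is determined by the integer $x+(2nML+1)y$, which is a sum of contributions of the individual blade–vertex pairs. Apply Proposition 5.2 to the complete bipartite graph of blades and vertices, once for each possible pair $(x,y)$. Among the placements found, return one with the smallest $x^2+y^2$.

For the second statement, a nonzero sum $\sum_z w(z)z$ is an algebraic integer with fewer than $n$ conjugates, each of absolute value at most $nM$. Its absolute value therefore exceeds $(nM)^{-n}$. With $\delta=(nM)^{-n}$, the algorithm would find a balanced placement whenever one exists. Now apply Theorem 2.3. ∎

As a step toward their conjecture, the authors of [5] proposed the problem WEIGHTED PARTITION, in which the masses must be balanced on the positions $1,-1,2,-2,\dots$ of a line. They asked whether it is strongly NP-hard. These positions are small integers, so Proposition 5.2 solves the problem directly in randomized pseudo-polynomial time. The answer is thus negative unless NP = RP.

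## 7 Conclusions

The NP-hardness theorem of [5] for the Turbine Problem holds in the strong sense, already for target value zero and masses at most $n^\varepsilon$. The reason is that one equation in roots of unity amounts to $\varphi(n)$ independent integer equations. The one-dimensional variant has only one such equation, and it is correspondingly easier. For perfect balance, the capacity $\kappa(n)$ separates the easy numbers of blades from the hard ones.

Three questions remain open. First, if $k$ is unbounded and $r=n^{o(1)}$, Theorem 2.5 gives only ordinary NP-hardness, and we do not know whether polynomially bounded masses suffice. Second, we do not know whether the algorithm for $n=pq$ can be made polynomial in $n$ and $M$. Third, perfect balance is trivial when $n$ is a prime power, but it is open whether minimizing (1) is strongly NP-hard for these $n$.
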